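# Limits of the Matchgate Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Matchgate Hierarchy is an increasing family of gate sets that contains both the fermionic Gaussian operations and the whole Clifford Hierarchy. We ask what it converges to as the level grows. On two qubits, it is known to approximate every parity-preserving unitary. We characterise all sufficiently high levels on any number of qubits. After a number of conjugations that depends only on the number of qubits, every gate becomes a Gaussian operation times commuting Pauli rotations, and the level only records how finely their angles are divided. We then determine which Hamiltonian evolutions the hierarchy can approximate: exactly those in which every non-quadratic term commutes with all the other terms. It follows that the Matchgate and Clifford Hierarchies are nowhere dense, and that the two-qubit picture fails from three qubits on.

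**Index Terms:** Quantum Computing, Matchgates, Clifford Hierarchy, Torsion Points.

## I. Introduction

Gate teleportation sorts quantum gates by the corrections they require, which led Gottesman and Chuang to the Clifford Hierarchy $\mathcal C_k$ [1]. Cudby and Strelchuk [2] introduced a fermionic analogue and extended Low's learning algorithm [3] to each of its levels. Bampounis, Barbosa and de Silva [4] defined it independently, and gave a teleportation protocol for its gates of definite parity.

Let $d=2^n$, and let $\gamma_1,\dots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators on $n$ qubits. For $a\in\mathbb R^{2n}$, write $\gamma(a)=\sum_\mu a_\mu\gamma_\mu$. The Matchgate Hierarchy is

$$
\mathcal M_1=\{\gamma(a):\|a\|=1\},\qquad 
\mathcal M_{k+1}=\{U\in U(d):U\gamma_\mu U^\dagger\in\mathcal M_k\ \text{for all }\mu\}.
$$

The levels are nested, $\mathcal M_2$ is the group of extended Gaussian operations, and $\mathcal C_k\subseteq\mathcal M_{k+1}$ [2]. We call a unitary *approximable* if it lies in the closure of $\mathcal M_\infty=\bigcup_k\mathcal M_k$.

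Little is known about $\mathcal M_\infty$. Its two-qubit gates of definite parity were classified in [4], and that classification shows that every parity-preserving two-qubit unitary is approximable. Austin, Morales and Gorshkov [5] found gates outside every level, although their examples are approximable. Casas, Braccia and García-Martín [6] classified the Gaussian operations that lie in the Clifford Hierarchy.

For the Clifford Hierarchy, the closure on one qubit consists of eighteen circles [7]. The generalised semi-Clifford conjecture [8] would have ruled out density for every $n$. It holds at level four [9] but fails at level five [10]. We know of no earlier proof, for general $n$, that either hierarchy fails to be dense.

For a word $w$ over $[2n]$, define the *descendant* $U_w$ by $U_\emptyset=U$ and $U_{w\mu}=U_w\gamma_\mu U_w^{-1}$. Then $U\in\mathcal M_k$ exactly when $U_w\in\mathcal M_1$ for all $|w|=k-1$. If $V$ is a Hermitian involution, such as $U_w$ for $w\ne\emptyset$, then $R=V\gamma_\lambda$ satisfies

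$$
\gamma_\lambda R\gamma_\lambda=R^{-1},\qquad V_{\lambda^j}=R^{2^j}\gamma_\lambda. \tag{1}
$$

This doubling of angles also underlies the examples of [5] and the conditions on controlled gates in [11].

For each $T\subseteq[2n]$, exactly one Pauli string $Q_T$ anticommutes with the $\gamma_\mu$ for $\mu\in T$ and commutes with the others. We call $T$ its *pattern*, and note that $Q_TQ_{T'}\propto Q_{T\Delta T'}$. If $|T|$ is even, then $Q_T\propto\prod_{\mu\in T}\gamma_\mu$, so it anticommutes with $Q_{T'}$ exactly when $|T\cap T'|$ is odd. A string is *quadratic* if $|T|=2$.

The *terms* of an operator $h$ are the non-identity strings in its Pauli expansion. We write $h^{\rm q}$ for its quadratic part and $h^{\rm nq}=h-h^{\rm q}$. This decomposition is preserved by conjugation with $\mathcal M_2$ and by commutators with quadratic operators. The map $\Pi_Sh$ keeps the terms whose patterns contain $S$, and $\|\cdot\|$ is the Hilbert–Schmidt norm.

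For a unit vector $b\perp e_\lambda$, let $B_\lambda(b)=i\gamma(b)\gamma_\lambda$. Every quadratic Hermitian operator that anticommutes with $\gamma_\lambda$ is a multiple of some $B_\lambda(b)$. Two of these involutions commute only if they agree up to sign.

In this work, we first introduce a class of elementary gates. We show that a bounded number of conjugations takes the entire hierarchy into this class (Theorem 1). We then classify the approximable evolutions (Theorem 2) and deduce that the hierarchy is nowhere dense.

## II. Elementary Gates

Two Pauli strings form a *bad pair* if they anticommute and are not both quadratic. A Hamiltonian is *split* if no two of its terms form a bad pair. A gate is *elementary* if it equals $e^{iH}P$, with $H$ split and $P$ a Pauli string. Its *angles* are the coefficients of the non-quadratic terms of $H$. An angle is *dyadic* if it lies in $2^{-m}\pi\mathbb Z$ for some $m$.

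Let $\mathcal A$ be a set of commuting strings, none of them quadratic or the identity. Let $\mathfrak g_{\mathcal A}$ be the real span of $I$, of $\mathcal A$, and of the quadratic strings that commute with $\mathcal A$. The split Hamiltonians are exactly the elements of these finitely many spaces.

The group $G_{\mathcal A}=\exp(i\mathfrak g_{\mathcal A})$ is compact and connected, being the product of a central torus and the image of a product of spin groups. It is normalised by the Pauli group $\mathcal P$. The elementary gates therefore form a finite union of compact groups $G_{\mathcal A}\mathcal P$. In particular, their descendants are elementary.

**Lemma 1.** *Let $m\ge 2n$. An elementary gate $V=e^{iH}P$ lies in $\mathcal M_{m+1}$ if and only if all its angles lie in $2^{-m}\pi\mathbb Z$.*

*Proof.* Write $V=e^{iL}g$, where $L=\sum c_TQ_T$ collects the non-quadratic terms and $g\in\mathcal M_2$. Conjugation by $g$ changes each term of $L$ by at most a sign, so $g\gamma_\mu g^\dagger$ acts on these terms as $\gamma_\mu$ does. By induction, if $w$ has length $m$ and set of letters $S$, then

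$$
V_w=\exp(i2^m\Pi_SL)\,g_w,\qquad g_w\in\mathcal M_1 .
$$

If every $2^mc_T$ lies in $\pi\mathbb Z$, then $V_w=\pm g_w\in\mathcal M_1$.

Otherwise, take $T$ maximal with $2^mc_T\notin\pi\mathbb Z$, and choose $w$ with $S=T$. Then $V_wg_w=\pm e^{i2^mc_TQ_T}$ has a non-quadratic term. A product of two elements of $\mathcal M_1$ has none, so $V_w\notin\mathcal M_1$. ∎

We will need to rule out cancellations in commutators. A set of strings has *core* $S$ if all its patterns contain $S$, and the patterns of any two anticommuting members meet exactly in $S$.

**Lemma 2.** *In a set with a core, an unordered anticommuting pair is determined by its product up to phase.*

*Proof.* Suppose that $Q_1Q_2\propto Q_3Q_4$ for two such pairs, and let $A_i$ be the pattern of $Q_i$ with the core removed. Then $A_1\sqcup A_2=A_3\sqcup A_4$.

The string $Q_1$ anticommutes with $Q_3Q_4$, so we may assume that it anticommutes with $Q_4$ and commutes with $Q_3$. Hence $A_1\subseteq A_3$. Similarly, $Q_3$ anticommutes with $Q_1Q_2$, and so with $Q_2$. Hence $A_3\subseteq A_1$. ∎

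We also record an expansion. For Hermitian $g$ and an index $\nu$, put $y=\Pi_\nu g$, $x=g-y$ and $z=i[x,y]$. For small $s$, the Baker–Campbell–Hausdorff formula gives

$$
R^g_\nu(s):=e^{isg}\gamma_\nu e^{-isg}\gamma_\nu=e^{2isW(s)},\qquad
W(s)=y+\frac s2z-\frac{s^2}6[x,[x,y]]+O(s^3). \tag{2}
$$

## III. High Levels of the Matchgate Hierarchy

Let $\mathcal X$ be the Zariski closure of $\mathcal M_\infty$ in $GL_d(\mathbb C)$. It contains every approximable gate and is closed under taking descendants. We study the operators $R=U_w\gamma_\lambda$, for $w\ne\emptyset$ and unitary $U\in\mathcal X$, in three steps.

1. Apart from Gaussian rotation angles, their eigenvalues generate groups of bounded rank.
2. This forces some power $R^{2^j}$ to be generated by a split Hamiltonian.
3. For sufficiently long words, the power can be removed.

These steps give the following result.

**Theorem 1.** *For every $n$ there is an integer $K=K(n)$ such that $U_w$ is elementary for every unitary $U\in\mathcal X$ and every word with $|w|\ge K$. Consequently, for every $m\ge2n$, a unitary $U$ lies in $\mathcal M_{K+m+1}$ if and only if every $U_w$ with $|w|=K$ is elementary with angles in $2^{-m}\pi\mathbb Z$.*

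The second statement follows from the first and Lemma 1. The content of the theorem is that $K$ does not depend on the level. Our proof gives no explicit bound on $K$, and it does not classify the gates met during the first $K$ conjugations.

### A. Bounding the rank of the spectra

Fix a countable algebraically closed field $F_0\subset\mathbb C$ over which the irreducible components of $\mathcal X$ and the Zariski closures of the $G_{\mathcal A}$ are defined. A point of a component $\mathcal Z$ is *generic* if it lies on no proper subvariety of $\mathcal Z$ defined over $F_0$.

We use two standard facts. First, a compact subgroup of $U(d)$ is the set of unitary points of its Zariski closure.

Second, $\mathcal M_\infty\cap\mathcal Z$ is Zariski dense in $\mathcal Z$, so it contains a smooth point $U^\circ$ of $\mathcal Z$. Since $\mathcal Z$ is stable under $U\mapsto(U^\dagger)^{-1}$, its unitary points near $U^\circ$ form a real-analytic manifold of real dimension $\dim_{\mathbb C}\mathcal Z$. Every neighbourhood of $U^\circ$ in this manifold is Zariski dense in $\mathcal Z$, and contains generic points by Baire's theorem.

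We say that a group $\Gamma\subseteq\mathbb C^*$ *governs* $R=U_w\gamma_\lambda$ if one of the following holds:

- (i) All eigenvalues of $R$ lie in $\Gamma$.
- (ii) Some $B=B_\lambda(b)$ is a polynomial in $R$, and the eigenvalues $x_1,\dots,x_{d/2}$ of $R$ on the $+1$ eigenspace of $B$ have all their ratios in $\Gamma$.

In case (ii), the remaining eigenvalues are the $x_i^{-1}$, by (1).

**Lemma 3.** *Let $U\in\mathcal X$ be unitary. Any finite collection of operators $U_w\gamma_\lambda$ with $w\ne\emptyset$ is governed by a single group $\Gamma$ of rank at most $d^2$. If $U$ is generic, we may also require that every root of unity in $\Gamma$ has order a power of two.*

*Proof.* First suppose that $U\in\mathcal M_\infty$. By (1), for large $j$ we have $R^{2^j}=\gamma(a)\gamma_\lambda=e^{i\theta B}$ for some $B=B_\lambda(b)$. Hence the roots of unity of 2-power order govern $R$. They do so by (i) if $\sin\theta=0$, and by (ii) otherwise.

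In general, let $\mathcal Z$ be a component containing $U$. Let $\widetilde{\mathcal Z}$ consist of the points of $\mathcal Z$ together with an ordered list of eigenvalues for each operator in the collection. The projection $\widetilde{\mathcal Z}\to\mathcal Z$ is finite.

Some assignment of the types (i) and (ii) to these operators is valid on a Zariski dense subset of $\mathcal M_\infty\cap\mathcal Z$. Lift this subset to $\widetilde{\mathcal Z}$, using the order $x_1,\dots,x_{d/2},x_1^{-1},\dots,x_{d/2}^{-1}$ for type (ii). The closure of the lifts has an irreducible component $\mathcal Y$ that maps onto $\mathcal Z$. By dimension, $\mathcal Y$ is a component of $\widetilde{\mathcal Z}$, so it is defined over $F_0$.

Let $\Phi:\mathcal Y\to(\mathbb C^*)^M$ record the eigenvalues for type (i) and the ratios for type (ii). Points of 2-power order are Zariski dense in its image. The Manin–Mumford theorem for tori [12] states that an irreducible subvariety of $(\mathbb C^*)^M$ with Zariski dense torsion points is a coset of a subtorus. The closure of $\Phi(\mathcal Y)$ is therefore a coset $\xi\mathbb T$, with $\xi$ of 2-power order and $\dim\mathbb T\le d^2$.

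Lift $U$ to $u\in\mathcal Y$, and let $\Gamma_0$ be generated by the coordinates of $\Phi(u)$. Characters that are trivial on $\mathbb T$ take values of 2-power order at $\Phi(u)$, so $\Gamma_0$ has rank at most $d^2$. If $U$ is generic, then so is $u$, and no other character takes a root of unity as its value. Thus $\Gamma=\{t:t^2\in\Gamma_0\}$ has the required rank and torsion.

It remains to check that $\Gamma$ governs the operators of type (ii). Put $p_\pm(t)=\prod_{i\le d/2}(t-x_i^{\pm1})$. Write their resultant as $\rho=\alpha p_++\beta p_-$, where $\alpha,\beta$ are polynomials in $t$ and the $x_i^{\pm1}$. Set

$$
C=\beta(R)p_-(R)-\alpha(R)p_+(R).
$$

At the lifted points, $C=\rho B$. Hence $C$ lies in the complex span of the $\gamma_\kappa\gamma_\lambda$ with $\kappa\ne\lambda$ throughout $\mathcal Y$.

If $\rho(u)\ne0$, then $C/\rho$ is a Hermitian involution in this span, and it witnesses (ii). If $\rho(u)=0$, then $x_ix_j=1$ for some $i,j$. In that case $x_i^2=x_i/x_j\in\Gamma_0$, so every eigenvalue lies in $\Gamma$ and (i) holds. ∎

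### B. Finding a split Hamiltonian

A *line* is a family

$$
V(s)=e^{ish}e^{i\theta B}\gamma_\lambda\in\mathcal X\qquad(s\in\mathbb R),
$$

where $B=B_\lambda(b)$, the number $e^{i\theta}$ is a root of unity of odd order, and $h$ is a Hermitian operator that anticommutes with $\gamma_\lambda$ and commutes with $e^{i\theta B}$. The line is *centred* if $e^{i\theta}=1$.

**Lemma 4.** *For every line there is a set $\mathcal A$ with $h\in\mathfrak g_{\mathcal A}$ and $e^{i\theta B}\in G_{\mathcal A}$.*

We prove this in Appendices A and B, using Lemma 3 and second-order perturbation theory. Here we use it to control the powers of $R$.

**Lemma 5.** *For every component $\mathcal Z$, non-empty word $w$ and index $\lambda$, there are $j$ and $\mathcal A$ such that $(U_w\gamma_\lambda)^{2^j}\in G_{\mathcal A}$ for all unitary $U\in\mathcal Z$.*

*Proof.* The conclusion is an algebraic condition defined over $F_0$, so it suffices to treat one generic unitary $U$. Let $\mathbb T$ be the closure of the group generated by $R=U_w\gamma_\lambda$. Let $\mathbb T^\circ$ be its identity component, of index $N$.

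Choose $j$ such that $2^{j'}\equiv2^j\pmod N$ for infinitely many $j'$. The coset $R^{2^j}\mathbb T^\circ$ then has odd order. We claim that

$$
R^{2^j}\mathbb T^\circ\gamma_\lambda\subseteq\mathcal X. \tag{3}
$$

Let $f$ be a polynomial vanishing on $\mathcal X$. By (1), the linear recurrence sequence $l\mapsto f(R^{2^j+Nl}\gamma_\lambda)$ has infinitely many zeros. The Skolem–Mahler–Lech theorem [13] states that such a sequence vanishes on an infinite arithmetic progression. The corresponding powers of $R$ are dense in $R^{2^j}\mathbb T^\circ$, which proves (3).

Next we show that this coset contains some $e^{i\theta B}$ with $e^{i\theta}$ of odd order. Apply Lemma 3 to $R$.

In case (i), the character group of $\mathbb T$ is isomorphic to the group generated by the eigenvalues of $R$. Its torsion is a 2-group, so $N$ is a power of two. The coset is then $\mathbb T^\circ$, and we take $\theta=0$.

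In case (ii), let $\mathbb S=\{e^{itB}:t\in\mathbb R\}$. The character group of $\mathbb T\mathbb S/\mathbb S$ is isomorphic to the group generated by the ratios $x_i/x_{i'}$. Hence the component group of $\mathbb T\mathbb S$ is a 2-group. Our coset has odd order, so it lies in $\mathbb T^\circ\mathbb S$ and contains an element of $\mathbb S$. If $\mathbb S\subseteq\mathbb T^\circ$, we take $\theta=0$. Otherwise that element has finite order, and its odd-order part lies in the same coset.

Finally, choose $h$ such that $\{e^{ish}\}$ is dense in $\mathbb T^\circ$. It commutes with every polynomial in $R$, and it anticommutes with $\gamma_\lambda$ by (1). By (3), the family $e^{ish}e^{i\theta B}\gamma_\lambda$ is a line. Lemma 4 gives $R^{2^j}\in e^{i\theta B}\mathbb T^\circ\subseteq G_{\mathcal A}$. ∎

### C. Removing the power

*Proof of Theorem 1.* There are finitely many components, so fix one, $\mathcal Z$, with a smooth point $U^\circ\in\mathcal M_\infty$. All sufficiently deep descendants of $U^\circ$ have the form $\gamma(a)$. Call $a$ *regular* if, for some $\lambda$, either $a=\pm e_\lambda$ or $a_\lambda$ is not the cosine of a dyadic angle.

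Suppose that $U^\circ_w=\gamma(a)$ with $w\neq\emptyset$ and $a$ regular. We claim that $U_w$ is elementary for every unitary $U\in\mathcal Z$.

Take $\lambda$ as in the definition of regularity, and take $j,\mathcal A$ from Lemma 5. Write $R_0=\gamma(a)\gamma_\lambda=e^{i\theta B}$, so that $\cos\theta=a_\lambda$. If $R_0=\pm I$, then $R_0\in G_{\mathcal A}$. Otherwise $\theta$ is not dyadic. Since $R_0^{2^j}\in G_{\mathcal A}$ commutes with $\mathcal A$, so does $B$, and again $R_0\in G_{\mathcal A}$.

The differential of $g\mapsto g^{2^j}$ at $R_0$ has eigenvalues $\sum_{l<2^j}t^l$ with $t\in\{1,e^{\pm2i\theta}\}$. None of these vanishes. The map is therefore a local diffeomorphism at $R_0$, both of $U(d)$ and of $G_{\mathcal A}$. So if $R$ is near $R_0$ and $R^{2^j}\in G_{\mathcal A}$, then $R\in G_{\mathcal A}$.

It follows that $U_w\gamma_\lambda\in G_{\mathcal A}$ for all unitary $U\in\mathcal Z$ near $U^\circ$. By Zariski density, this holds for all unitary $U\in\mathcal Z$, proving the claim.

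It remains to show that irregular vectors cannot persist. Let $v$ be a 2-adic valuation on $\overline{\mathbb Q}$ with $v(2)=1$. If $e^{i\theta}$ has order $2^r$ with $r\ge3$, then $v(2\cos\theta)=2^{2-r}$. Hence every irregular $a$ satisfies

$$
0<\delta(a):=\min_\lambda v(2a_\lambda)\le\tfrac12 .
$$

The next descendant is $\gamma(a)\gamma_\mu\gamma(a)=\gamma(a')$, where $2a'=(2a_\mu)(2a)-2e_\mu$. Thus $\delta(a')\ge2\delta(a)$, and every path from $a$ reaches a regular vector in a number of steps bounded in terms of $a$.

Every sufficiently long word therefore has a prefix to which the claim applies. Descendants of elementary gates are elementary, so the theorem follows. ∎

### D. Gates over a number field

Theorem 1 also bounds the level of an exactly specified gate.

**Corollary 1.** *Let $F\subset\mathbb C$ be a number field containing $i$, with exactly $2^r$ roots of unity of 2-power order. Every gate of $\mathcal M_\infty$ with entries in $F$ lies in $\mathcal M_{K+m+1}$, where $m=\max(2n,\,n+r-1)$.*

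*Proof.* Write $U_w=e^{iH}P$ for $|w|=K$, and let $Q$ be a non-quadratic term of $H$ with angle $c$. The matrix $e^{iH}$ has entries in $F$ and preserves both eigenspaces of $Q$. The ratio of its determinants on them is $e^{i\operatorname{Tr}(QH)}=e^{idc}$, which therefore lies in $F$. Since $c$ is dyadic, it lies in $2^{-(n+r-1)}\pi\mathbb Z$. Now apply Theorem 1. ∎

For each fixed $n$, membership of $\mathcal M_\infty$ is thus decidable for gates with algebraic entries.

## IV. Approximating Hamiltonian Evolutions

We now determine the evolutions that can be reached in the limit of high level.

**Theorem 2.** *Let $H$ be an $n$-qubit Hamiltonian. If $H$ is split, then $e^{itH}$ is approximable for every $t\in\mathbb R$. Otherwise, the set of times at which $e^{itH}$ is approximable has no accumulation point.*

*Proof.* If $H$ is split, we round the angles of $e^{itH}$ to dyadic ones and apply Lemma 1.

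Conversely, suppose that the approximable times accumulate. By analyticity, $e^{isH}\in\mathcal X$ for every $s$. Fix $\nu$, and use the notation of (2) with $g=H$.

By (1) and Theorem 1, the gate $e^{i2^{K+1}sW(s)}$ is elementary. Near the identity, the elementary gates coincide with the union of the groups $G_{\mathcal A}$. Hence, for small $s\neq0$, the operator $W(s)$ lies in one of the finitely many spaces $\mathfrak g_{\mathcal A}$. By analyticity, one space works for all small $s$, and it contains both $y$ and $z$.

In particular, $\Pi_\nu H$ is split for every $\nu$. The patterns of any bad pair of terms of $H$ are therefore disjoint. Since the two strings anticommute, both patterns have odd size. It follows that the terms with patterns of odd size form a set with core $\emptyset$.

Suppose that $Q_1,Q_2$ is a bad pair, and choose $\nu$ in the pattern of $Q_1$. Then $Q_1\in\mathcal A$. The product $Q_1Q_2$ anticommutes with $Q_1$, so it cannot appear in $z\in\mathfrak g_{\mathcal A}$. Its contribution to $[x,y]$ must be cancelled by a different anticommuting pair of terms with $Q_3Q_4\propto Q_1Q_2$.

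One of $Q_3,Q_4$ forms a bad pair with $Q_1$, so its pattern has odd size. Then $Q_3,Q_4$ is itself a bad pair, and all four patterns have odd size. This contradicts Lemma 2. ∎

For example, an open XXZ chain on at least three sites, with both couplings non-zero, is approximable only at isolated times.

**Corollary 2.**

1. *For every $n$, the closures of the Matchgate and Clifford Hierarchies lie in a proper real algebraic subset of $U(2^n)$. They are therefore nowhere dense and have Haar measure zero.*
2. *Every parity-preserving unitary is approximable if $n\le2$. For $n\ge3$, the approximable ones are nowhere dense and have measure zero in the parity-preserving group.*
3. *The closure of the Clifford Hierarchy contains $e^{itH}$ for all $t$ if and only if all terms of $H$ commute.*

*Proof.* The proof of Theorem 2 shows that $e^{itH}\notin\mathcal X$ for some $t$ whenever $H$ is not split. For the first statement, take $H=X_1+Z_1$. For the second, take $H=X_1X_2+Z_2Z_3$ when $n\ge3$. Both ambient groups are connected, so their proper algebraic subsets are nowhere dense and null. When $n\le2$, every parity-preserving Hamiltonian is split.

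For the third statement, recall that the Clifford Hierarchy is invariant under Clifford conjugation. If its closure contains every $e^{itH}$, then every Clifford conjugate of $H$ is split. Any two anticommuting terms could be conjugated to the bad pair $X_1,Z_1$, so there are none. Conversely, commuting terms can be diagonalised by a Clifford gate, and diagonal gates with dyadic phases lie in the Clifford Hierarchy [14]. ∎

## Appendix A: Eigenphases Along a Line

A real-analytic family $R(s)$ of unitaries has an analytic orthonormal eigenbasis $v_i(s)$, with analytic eigenvalues $e^{i\varphi_i(s)}$ [15, Theorem II.1.10 and Section II.6.2]. We call the family *$\nu$-affine* if one of the following holds:

- (i) Every $\varphi_i$ is an affine function of $s$.
- (ii) There is an analytic family $B(s)=B_\nu(b(s))$ commuting with $R(s)$, and the eigenphases on its $+1$ eigenspace have affine differences.

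**Lemma 6.** *For every line $V$, word $w$ and index $\nu$, the family $R(s)=V(s)_w\gamma_\nu$ is $\nu$-affine.*

*Proof.* Since $e^{i\theta}$ has odd order, there is a power $q=2^p>1$ with $e^{iq\theta}=e^{i\theta}$. By (1), $V(s)_{\lambda^p}=V(qs)$. Lemma 3, applied to $V(s)$, therefore governs $R(qs),\dots,R(q^Js)$ by a single group of rank at most $d^2$, for any $J$.

Label each of these operators by its type and, for type (ii), by the set $E$ of indices $i$ with $Bv_i=v_i$. The number of possible labels depends only on $d$. For large $J$, some label occurs at $d^2+1$ exponents $j_0<\dots<j_{d^2}$. The same label and exponents occur for uncountably many $s$.

Let $\psi$ be any $\varphi_i$ for type (i), or any $\varphi_i-\varphi_{i'}$ with $i,i'\in E$ for type (ii). For each of these $s$, the rank bound gives integers $m_l$, not all zero, with

$$
\sum_l m_l\,\psi(q^{j_l}s)\in2\pi\mathbb Z.
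$$

One such relation, with a fixed right-hand side, holds for uncountably many $s$. It therefore holds identically.

Differentiating $r\ge1$ times gives $\psi^{(r)}(0)\sum_lm_lq^{j_lr}=0$. The sum is non-zero for large $r$, so $\psi$ is a polynomial. Moreover, $R(s)$ is a finite product of constant unitaries and factors $e^{\pm ish}$. Hence $\psi'$ is bounded, and $\psi$ is affine.

For type (ii), let $B(s)$ act as $+1$ on $v_i(s)$ for $i\in E$, and as $-1$ otherwise. This analytic family has the form $B_\nu(b)$ for uncountably many $s$, and hence for all $s$. ∎

## Appendix B: Commutation of the Terms of a Line

We first treat Hamiltonians whose terms have a core.

**Lemma 7.** *Let $g$ be a traceless Hermitian operator whose terms have a non-empty core $S$. If $R^g_\nu$ is $\nu$-affine for every $\nu\notin S$, then $g$ is split.*

*Proof.* Suppose that $Q_T,Q_{T'}$ is a bad pair of terms, with $Q_T$ non-quadratic. If $T'\subset T$, then $Q_{T'}$ cannot be quadratic either, and we exchange the two. We may thus choose $\nu\in T'\setminus T$.

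In the notation of (2), $Q_T$ is a term of $x$ and $Q_{T'}$ is a term of $y$. Lemma 2 gives $z\ne0$. Note also that $\operatorname{Tr}(yz)=0$ and $\operatorname{Tr}(y[x,[x,y]])=\|z\|^2$.

In case (i), $W(s)$ has constant spectrum. This contradicts

$$
\|W(s)\|^2=\|y\|^2-\tfrac1{12}s^2\|z\|^2+O(s^3).
$$

In case (ii), $W(s)$ commutes with $B(s)$ and anticommutes with $\gamma_\nu$. The same is true of its quadratic part, which is therefore a multiple of $B(s)$. The remainder $W^{\rm nq}(s)$ is traceless on both eigenspaces of $B(s)$, and $\gamma_\nu$ exchanges these eigenspaces. Its eigenvalue differences on each of them are constant. Hence $\|W^{\rm nq}(s)\|$ is constant.

If $y$ has no quadratic term, this contradicts

$$
\|W^{\rm nq}(s)\|^2=\|y\|^2+s^2\left(\tfrac14\|z^{\rm nq}\|^2-\tfrac13\|z\|^2\right)+O(s^3).
$$

Suppose instead that $y$ has a quadratic term. Its pattern contains $S\cup\{\nu\}$, so $S=\{\mu\}$ and $B:=B(0)=\pm Q_{\{\mu,\nu\}}$. The operator $B$ commutes with $y$ and anticommutes with $x$. Differentiating $[B(s),W(s)]=0$ at zero gives

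$$
0=[\dot B,y]+\tfrac i2[[B,x],y]=[\dot B+iBx,\,y].
$$

Multiplying by $-iB$, we obtain $[x-x',y]=0$ with $x'=iB\dot B$.

The derivative $\dot b(0)$ is orthogonal to $e_\mu$ and $e_\nu$. Hence $x'$ is a combination of the strings $Q_{\{\mu,\kappa\}}$ with $\kappa\ne\mu,\nu$. Such a string anticommutes with a string whose pattern contains $\mu$ only if that pattern omits $\kappa$. Adding these strings to the terms of $g$ therefore preserves the core $\{\mu\}$.

By Lemma 2, every term of $x-x'$ commutes with every term of $y$. But $Q_T$ is non-quadratic, so it is still a term of $x-x'$. This is a contradiction. ∎

*Proof of Lemma 4.* Write $e^{i\theta B}\gamma_\lambda=\gamma(a)$, so that $h$ anticommutes with $\gamma(a)$. If $a_\nu=0$, then

$$
V(s)_\nu\gamma_\nu=-R^h_\nu(s). \tag{4}
$$

By (2), $R^h_\nu(s/2^{j+1})^{2^j}\to e^{is\Pi_\nu h}$ as $j\to\infty$. Since $\mathcal X$ is closed, (1) shows that

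$$
e^{is\Pi_\nu h}\gamma_\nu\ \text{ is a centred line whenever }a_\nu=0. \tag{5}
$$

*Centred lines.* Every pattern of $h$ contains $\lambda$. Suppose that $h$ has a bad pair, and choose one whose patterns have maximal intersection $S$. The terms of $g=\Pi_Sh$ then have core $S$. For bad pairs this holds by maximality. For quadratic pairs it holds because distinct patterns of size two share at most one index.

Applying (5) repeatedly shows that $g$ generates a centred line based at an index of $S$. By (4) and Lemma 6, $R^g_\nu$ is $\nu$-affine for every $\nu\notin S$. Lemma 7 now says that $g$ is split, a contradiction. Hence $h$ is split.

*Other lines.* Here $\sin\theta$ and $\cos\theta$ are both non-zero. The support $A$ of $a$ therefore consists of $\lambda$ and the support of $b$. The operator $h$ commutes with $B$ and anticommutes with $\gamma_\lambda$, so $h^{\rm q}$ is a multiple of $B$. Put $L=h^{\rm nq}$.

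We first show that every pattern of $L$ contains $A$. Fix $\nu\in A$ and write $R_0=\gamma(a)\gamma_\nu=e^{i\phi B'}$ with $B'=B_\nu(b')$. Both $\cos\phi=a_\nu$ and $\sin\phi$ are non-zero. By Lemma 6, $R(s)=e^{ish}R_0$ is $\nu$-affine.

In case (i), let $h_0=(h+B'hB')/2$. First-order perturbation theory shows that the eigenphases are $\pm\phi+sl_i$, where the $l_i$ are the eigenvalues of $h_0$. Computing the $s^2$ coefficient of $\operatorname{Re}\operatorname{Tr}R(s)$ from the eigenphases, and then directly, gives

$$
\cos\phi\,\|h_0\|^2=\cos\phi\,\|h\|^2 .
$$

Hence $h=h_0$, and $L$ commutes with $B'$.

In case (ii), $B(0)$ commutes with $B'$, so $B(0)=\pm B'$. Differentiating $[B(s),R(s)]=0$ gives

$$
i[B(0),h]=R_0\dot B(0)R_0^{-1}-\dot B(0).
$$

The right-hand side is quadratic, so again $L$ commutes with $B'$.

In both cases, $L$ commutes with $\gamma(a)\gamma_\nu$ and anticommutes with $\gamma(a)$. It therefore anticommutes with $\gamma_\nu$. Thus every pattern of $L$ contains $A$, and every term of $L$ commutes with every term of $B$.

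It remains to show that the terms of $L$ commute with each other. For $\nu\notin A$, the operator $\Pi_\nu h=\Pi_\nu L$ is split, by (5) and the centred case. Anticommuting terms of $L$ therefore share no index outside $A$, so these terms have core $A$.

For $\nu\notin A$, the operator $B$ commutes with both $L$ and $\gamma_\nu$, and hence $R^h_\nu=R^L_\nu$. By (4) and Lemmas 6 and 7, $L$ is split. Its terms are all non-quadratic, so they commute. Taking $\mathcal A$ to be the set of these terms completes the proof. ∎
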